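# Bounded Service Degradation for Flexible Mixed-Criticality Tasks on a Uniprocessor

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the flexible mixed-criticality (FMC) model of Chen et al., implicit-deadline sporadic tasks of two criticality levels share one processor, and high-criticality tasks switch mode independently. Their utilization test lowers the low-criticality service by a separate amount for each overrunning task. We give a new scheduler whose test admits every service sequence that theirs admits, and also allows the degradation to stop at an explicit level.

If the high-criticality tasks have a common ratio between their two budgets, two necessary utilization conditions become sufficient once the largest single overrun is added to each. If these tasks have identical utilizations, we determine exactly the mandatory service that deterministic online scheduling can guarantee for all periods. For arbitrary ratios, with high-criticality utilizations at most $u\le 1/2$, a margin of $\min\{\sqrt{2u},\,O(u\log^2(1/u))\}$ suffices, and a margin below $u/4$ does not. The schedulers use processor sharing, which can be removed without loss when releases and periods lie on a tick grid.

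## 1 Introduction

A mixed-criticality (MC) system gives each high-criticality task an optimistic and a pessimistic execution budget [2]. When a job exceeds its optimistic budget, the extra time is taken from the low-criticality tasks. In the FMC model [1], only the overrunning task changes mode, and the low-criticality service is lowered step by step. The main theorem of [1] says how large each step must be under EDF with virtual deadlines (EDF-VD).

That test leaves two sources of pessimism.

- The steps keep accumulating. They can exhaust the low-criticality service even when the pessimistic budgets leave much of the processor free.
- Many light tasks are treated like one heavy task. Yet light jobs can be run one after another, so that they do not all overrun at the last moment.

In this paper we address both, for two criticality levels and implicit deadlines on one processor. Let $U$ be the full utilization of the low-criticality tasks and $M$ its mandatory part. Let $L$ and $H$ be the optimistic and pessimistic utilizations of the high-criticality tasks. Even a clairvoyant scheduler needs
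$$U+L\le 1\qquad\text{and}\qquad M+H\le 1. \tag{1}$$

Our main result, Theorem 1, adds a stopping condition to the test of [1]. Once the condition holds, later overruns cause no further degradation. We then show how close one can come to (1).

- With a common budget ratio, it suffices that (1) holds with a margin equal to the largest overrun utilization of one task (Theorem 2).
- For identical high-criticality utilizations, the sharper form of Theorem 2 is necessary as well as sufficient for an online guarantee over all periods (Theorem 5).
- For arbitrary ratios, a margin of $\sqrt{2u}$ suffices, where $u$ is the largest pessimistic utilization of a high-criticality task. For $u\le1/2$, so does a margin of $O(u\log^2(1/u))$ (Theorems 3 and 4). The latter is optimal up to the logarithmic factors.

These results need schedulers different from that of [1], and they are proved with processor sharing (see Appendix B). Section 7.2 shows that EDF-VD with a common deadline factor cannot achieve them.

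## 2 Related Work

EDF-VD has a utilization test with speedup factor $4/3$, which is optimal in the worst case [3]. Liu et al. [4] extended the test to degraded service. Fluid algorithms [5], [6], [7] assign execution rates to individual tasks, and their rates are constant before the first overrun.

Task-level mode switches were studied in [1] and in MC-ADAPT [8]. Later work adds intermediate budgets [9] and lets single tasks switch back [10]. We take from [8] the idea of letting spare capacity absorb the first overruns.

Demand-bound methods [11], [12] tune a virtual deadline for each task. They depend on the periods and can accept task sets that utilization tests reject. Section 6 uses per-task virtual deadlines in the same spirit, and proves that good ones exist under a condition on utilizations alone. To our knowledge, no earlier utilization test for this model has a speedup factor that tends to $1$ with $u$.

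Our preemption rule belongs to the family of stack-based and limited-preemption policies [13], [14], with a threshold chosen to make the progress of interrupted jobs telescope. The rounding in Appendix A follows Karmarkar and Karp [15] and the bound for monotone matrices in [16, Theorem 8]. The slicing in Appendix B follows [17] and [5].

## 3 System Models and Background

### 3.1 The FMC task model

**Task model.** Task $\tau_i$ releases jobs at least $T_i$ apart, and each job is due $T_i$ after its release. A high-criticality (HI) task has utilizations $0<l_i<h_i$, and each of its jobs needs at most $h_iT_i$ units of execution. A job *overruns* when it has received $l_iT_i$ units without completing. An online scheduler learns this only by running the job.

The first overrun of a task is a *mode switch*. We write $\gamma_{HI}$ for the set of HI tasks and $S_k$ for the first $k$ tasks to switch.

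**Service level.** A low-criticality (LO) task has utilization $u_i$ and service levels $1=z_i^0\ge z_i^1\ge\dots\ge0$. The level $z_i^k$ is chosen at the $k$-th switch. A schedule is *correct* if:

- every HI job meets its deadline;
- every LO job completes or receives $z_i^ku_iT_i$ units by its deadline, where $k$ counts the switches up to that deadline.

A correct scheduler *guarantees mandatory service* if it always keeps $z_i^k\ge z_i^{man}$, for given levels $z_i^{man}$.

**Utilization.** Summing over LO tasks, put $U=\sum u_i$, $M=\sum z_i^{man}u_i$ and $u_{LO}^k=\sum z_i^ku_i$. Summing over HI tasks, put $L=\sum l_i$ and $H=\sum h_i$. Also put
$$\alpha=1-U,\qquad \beta_k=U-u_{LO}^k,\qquad u=\max_i h_i .$$
Thus the HI tasks may use the rate $\alpha+\beta_k$ after $k$ switches. By interpolation, every nondecreasing sequence $\beta_k\in[0,U-M]$ is realized by levels that respect the mandatory service.

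**Assumptions.** We assume $L<\alpha$. The processor may be shared among servers whose rates sum to at most $1$. The system may return to its initial state whenever no job is pending, so we analyze one stretch between returns. If an overrunning job finishes early, the rest of its budget is spent idling. We may therefore assume that it needs exactly $h_iT_i$.

We use the classical demand criterion [18]. On a server of rate $s$, EDF meets all deadlines if, for every interval, the jobs released and due within it need at most $s$ times its length.

### 3.2 The test of Chen et al.

For a virtual deadline factor $x$, define
$$\varphi_i=(h_i-l_i/x)^+,\qquad \Phi(S)=\sum_{i\in S}\varphi_i ,$$
where $y^+=\max\{y,0\}$. With $x=L/\alpha$, Theorem 2 of [1] requires $\beta_k-\beta_{k-1}\ge\varphi_i/(1-x)$ when $\tau_i$ causes the $k$-th switch. Hence it requires
$$\beta_k\ge\frac{\Phi(S_k)}{1-x}\quad\text{for all }k. \tag{2}$$
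The resulting condition for mandatory service [1, Theorem 5] is $\Phi(\gamma_{HI})\le(1-x)(U-M)$.

## 4 The Guarded EDF-VD Scheduling Algorithm

**Off-line step.** Choose $x$ with $L/\alpha\le x<1$. Give each HI task the *share* $\alpha_i=l_i/x$. This leaves the spare capacity $\sigma=\alpha-L/x\ge0$.

**Run-time step.** After $k$ switches, each pending LO job runs at rate $z_i^ku_i$. With $\psi_i=(h_i-\alpha_i)^+$, the budget of a HI job released at $r$ is divided into three parts.

| Part | Size | Ready from | Service |
|---|---|---|---|
| head | at most $l_iT_i$ | the release | base server, priority deadline $r+xT_i$ |
| body | $(\min\{h_i,\alpha_i\}-l_i)T_i$ | the overrun | base server, priority deadline $r+T_i$ |
| tail | $\psi_iT_i$ | the overrun | private rate $\psi_i/(1-x)$ |

Heads and bodies are called *items*. A head is *open* if it has started and is unfinished. The *guard* of a head of $\tau_i$ that has received $e$ units is $T_i-e/l_i$.

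The base server has rate $\alpha$. It runs the ready item with the earliest priority deadline, breaking ties by task index, with one exception.

> **Guard rule.** Suppose that the selected item is an unstarted head of $\tau_j$, and that the most recently started open head has a guard smaller than $T_j$. Then the server runs that open head instead.

A mode switch is handled in one of two ways.

- **Ordinary switch.** The share of the overrunning task $\tau_i$ is raised by $\varphi_i$ or by the remaining spare capacity, whichever is smaller. This is done before its body and tail are formed.
- **Final switch.** The division into parts is abandoned. From now on, all HI jobs run under plain EDF with their real deadlines at rate $\alpha+\beta_k$. Later overruns are ignored.

After $k$ ordinary switches we have $\sum_i\alpha_i\le\alpha$ and
$$\sum_{i\in S_k}\psi_i=\Psi(S_k),\qquad\text{where }\Psi(S)=(\Phi(S)-\sigma)^+ .$$
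Tasks outside $S_k$ still have $\psi_i=\varphi_i$.

### 4.1 Motivational example

Take ten HI tasks with $l_i=0.03$, $h_i=0.06$ and arbitrary periods, and let $U=0.6$. With $x=3/4$, the tests allow the following values of $u_{LO}^k$.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 to 10 |
|---|---|---|---|---|---|---|---|---|
| Test of [1] | 0.52 | 0.44 | 0.36 | 0.28 | 0.20 | 0.12 | 0.04 | fails |
| Corollary 1 | 0.52 | 0.44 | 0.36 | 0.28 | 0.28 | 0.28 | 0.28 | 0.28 |

The test of [1] rejects this task set even for $M=0$. The new test follows it for four switches and then stops. Alternatively, Theorem 2 gives the constant level $71/185\approx0.384$. By Theorem 5, no higher constant level can be guaranteed for all periods.

## 5 Schedulability Test Condition

### 5.1 The condition after $k$ mode switches

Define
$$\bar\varphi=\max_i\varphi_i,\qquad \rho=\max_i\frac{\varphi_i}{l_i},\qquad K_k=\frac{\Psi(S_{k-1})+\bar\varphi}{1-x}.$$

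**Theorem 1.** *Let $L/\alpha\le x<1$. Guarded EDF-VD is correct if every ordinary switch satisfies*
$$\beta_k\ge\frac{\Psi(S_k)}{1-x} \tag{3}$$
*and the final switch, if there is one, satisfies*
$$\beta_k\ge\max\{K_k,\ (1-x)K_k+x\alpha\rho\}. \tag{4}$$
*After a final switch, the service levels need not be lowered again.*

We note three properties of this test.

- Condition (2) implies (3), so every service sequence admitted by [1] is still admitted.
- Condition (4) pays the factor $1/(1-x)$ for only one task outside $S_{k-1}$, although all of them may overrun.
- Both conditions can be checked in constant time per switch.

### 5.2 The proof of correctness

#### 5.2.1 Challenges

Under fully preemptive EDF, many heads can be interrupted just before they end, and all of them may then overrun together. Lemma 1 shows that the guard rule prevents this, and Lemma 2 shows that the blocking it causes costs no capacity.

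At a final switch, the tails of earlier overruns also compete with jobs that have yet to run. Lemma 3 shows that these two demands cannot both be large.

#### 5.2.2 Concepts and notation

Lemmas 1 and 2 concern any run of the base server in which the shares never decrease and sum to at most $\alpha$. In Lemma 2, $\alpha_i$ denotes the last value of the share.

Given a time $v$, call an item *urgent* if its priority deadline is at most $v$. Let $t_0(t,v)$ be the least $t_0\le t$ such that some urgent item is ready at every instant of $[t_0,t)$.

The *progress* $p_J$ of a job $J$ of $\tau_i$ is the work done on its head, divided by $l_i$. Its guard is thus $T_i-p_J$.

#### 5.2.3 Bounds for the base server

**Lemma 1.** *At any time, consider an open head of $\tau_i$ together with all open heads started after it. Their total progress is at most $T_i$.*

**Proof.** A head starts only when it has the highest priority among the ready items. So priorities increase along the open heads in order of starting, and only the last of them can run.

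List the heads in question in that order, with periods $T^{(1)},\dots,T^{(m)}$ and progress $p^{(1)},\dots,p^{(m)}$. When head $b+1$ started, head $b$ was the last open head, and it has not run since. The guard rule gives $p^{(b)}\le T^{(b)}-T^{(b+1)}$. Adding these inequalities and $p^{(m)}\le T^{(m)}$ proves the claim. ∎

**Lemma 2.** *Let $t_0=t_0(t,v)$, and suppose $t_0\le v$. During $[t_0,t)$ the base server is busy and does at most $\alpha_i(v-t_0)$ work for each task $\tau_i$. Consequently, every item finishes by its priority deadline.*

**Proof.** A job with a ready urgent item has had one ever since its release, because the head precedes the body and has the earlier priority deadline. By minimality of $t_0$, every urgent item ready in $[t_0,t)$ belongs to a job released at or after $t_0$.

*Case 1: only urgent items of $\tau_i$ run.* Suppose that they belong to $m\ge1$ jobs. Each job contributes at most $\alpha_iT_i$.

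If the last of these jobs has its real deadline at most $v$, then $mT_i\le v-t_0$. Otherwise it contributes at most $l_iT_i\le\alpha_ixT_i$, and $(m-1+x)T_i\le v-t_0$. The bound follows in both situations.

*Case 2: a non-urgent item of $\tau_i$ runs.* This item is a head that runs under the guard rule, and it started before $t_0$. When it first runs in the interval, it blocks an urgent head of some $\tau_j$, for which $xT_j\le v-t_0$. Its remaining budget is then less than
$$l_iT_j\le (l_i/x)(v-t_0)\le\alpha_i(v-t_0).$$

No other item of $\tau_i$ runs in the interval. Its earlier jobs were released before $t_0$, its later jobs have no urgent items, and a task never has two open heads.

Finally, suppose that an item is unfinished at its priority deadline $v$. For $t$ slightly larger than $v$ we have $t_0\le v$. Summing the bound over all tasks gives $\alpha(t-t_0)\le\alpha(v-t_0)$, a contradiction. ∎

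#### 5.2.4 Bound at the final switch

Suppose that the $k$-th switch is final and occurs at $t^*$. Put $S=S_{k-1}$ and fix $d>t^*$.

Let $\mathcal W$ be the set of jobs of HI tasks outside $S$ that are due by $d$ and have not completed by $t^*$. It includes jobs released later. With progress measured at $t^*$, their unexecuted head budget is
$$W=\sum_{J\in\mathcal W}l_J(T_J-p_J),$$
where a subscript $J$ refers to the task of $J$. The head that triggers the switch counts as open at $t^*$. Lemma 1 then still applies, by continuity.

**Lemma 3.** *Let $a\le t\le t^*$. Suppose that $a=t$, or that some job released at $a$ and due by $d$ has its head ready throughout $[a,t)$. Then*
$$W\le\alpha\big(d-t-(1-x)(d-a)\big).$$

**Proof.** Put $v=a+x(d-a)$ and $t_0=t_0(t,v)$. A job released at $r\le a$ and due by $d$ has an urgent head, since $r+x(d-r)\le v$. This gives $t_0\le a$. By minimality of $t_0$, it also gives the following fact.

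(∗) No job due by $d$ and released at $r<t_0$ has its head ready throughout $[r,t_0)$.

Let $X_i$ be the work done for $\tau_i$ by the base server in $[t_0,t)$, plus the contribution of $\tau_i$ to $W$. We claim that $X_i\le\alpha_i(v-t_0)$. If $\tau_i$ has no job in $\mathcal W$, this is Lemma 2.

Otherwise $\tau_i\notin S$, so only heads of $\tau_i$ run before $t^*$. They run in release order, and the head of a job in $\mathcal W$ is unfinished before $t^*$. Hence every job counted in $X_i$ is due by $d$. By (∗), each is released at or after $t_0$. Each contributes at most $l_iT_i$, so
$$X_i\le l_i(d-t_0)\le\alpha_ix(d-t_0)\le\alpha_i(v-t_0).$$
The last step uses $t_0\le a$.

Summing over $i$ yields $\alpha(t-t_0)+W\le\alpha(v-t_0)$. Thus $W\le\alpha(v-t)$, as required. ∎

#### 5.2.5 Putting it all together

**Proof of Theorem 1.** The rates of a LO job are nonincreasing, so it receives the required service by its deadline.

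Before any final switch, Lemma 2 shows that heads finish by $r+xT_i$ and bodies by $r+T_i$. A tail takes $(1-x)T_i$ time, so it also finishes by $r+T_i$. Each task therefore has at most one active tail. By (3), the private rates sum to at most $\beta_k$, and the total rate is at most $u_{LO}^k+\alpha+\beta_k=1$.

Now consider a final switch at $t^*$, and write $K=K_k$. We check the demand criterion at rate $\alpha+\beta_k$, regarding pending work as released at $t^*$.

For intervals that start after $t^*$, it suffices that $H\le\alpha+\beta_k$. This follows from $h_i\le\alpha_i+\psi_i$, $L\le x\alpha$ and (4):
$$H\le\alpha+\Psi(S)+\rho L\le\alpha+(1-x)K+x\alpha\rho\le\alpha+\beta_k .$$

It remains to treat an interval $[t^*,d]$. We may assume that every incomplete job overruns. Divide the outstanding work due by $d$ into heads, bodies and tails, using the shares in force just before $t^*$. Put
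$$\lambda=d-t^*,\qquad \mu=\lambda-W/\alpha .$$
Then Lemma 3 reads
$$(1-x)(d-a)-(t^*-t)\le\mu . \tag{5}$$
Taking $a=t=t^*$ gives $(1-x)\lambda\le\mu$, that is, $W\le x\alpha\lambda$.

*Heads and bodies.* If the base server continued with the same shares, it would finish these by $d$, by Lemma 2. They therefore amount to at most $\alpha\lambda$.

*Tails of a task $\tau_i\in S$.* Consider its first job with outstanding tail work due by $d$, and let $a$ be its release time. If $a\ge t^*$, the tails of $\tau_i$ amount to at most $\psi_i\lambda\le\psi_i\mu/(1-x)$.

If $a<t^*$, let $t$ be the time at which the head of this job finished, or $t^*$ if it has not finished. Its tail has been served throughout $[t,t^*)$. By (5), the outstanding tail work of $\tau_i$ is at most
$$\psi_i(d-a)-\frac{\psi_i}{1-x}(t^*-t)\le\frac{\psi_i}{1-x}\,\mu .$$
The total over $S$ is at most $\Psi(S)\mu/(1-x)$.

*Tails of the other tasks.* These amount to
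$$\sum_{J\in\mathcal W}\varphi_JT_J\le\rho W+\bar\varphi\sum_{J\in\mathcal W}p_J .$$
Only jobs with open heads contribute to the last sum. If there are any, let $a$ be the release time of the one that started first. Lemma 1 and (5), with $t=t^*$, give $\sum p_J\le d-a\le\mu/(1-x)$.

All tails together thus need at most $K\mu+\rho W$. This expression is affine in $W\in[0,x\alpha\lambda]$. Its values at the endpoints are $K\lambda$ and $((1-x)K+x\alpha\rho)\lambda$. By (4), both are at most $\beta_k\lambda$. The total demand is at most $(\alpha+\beta_k)\lambda$. ∎

### 5.3 Feasibility of the algorithm

Theorem 1 yields a simple rule for when to stop.

**Corollary 1.** *Use ordinary switches, with equality in (3), until the first $k\ge1$ for which $\Psi(S_k)\ge(1-x)\alpha\rho$. Make that switch final, with $\beta_k=K_k$. Then the reduction never exceeds*
$$\alpha\rho+\frac{\bar\varphi}{1-x}.$$
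*If this quantity is at most $U-M$, mandatory service is guaranteed.*

**Proof.** At the final switch, $K_k\ge\Psi(S_k)/(1-x)\ge\alpha\rho$, so (4) holds. The bound follows from $\Psi(S_{k-1})\le(1-x)\alpha\rho$. ∎

If the first switch is final, the same lemmas give a sharper condition.

**Theorem 2.** *Suppose that $h_i=Rl_i$ for every HI task. Let $\bar l=\max l_i$ and $\bar\delta=\max(h_i-l_i)$. Let the rates $\alpha\le s$ satisfy*
$$\frac L\alpha+\frac{\bar\delta}{s}\le1\qquad\text{and}\qquad\frac{\bar l}{\alpha}+\frac{H-\bar l}{s}\le1. \tag{6}$$
*Run guarded EDF-VD with $x=L/\alpha$, make the first switch final, and use the HI rate $s$ afterwards. Then all HI deadlines are met.*

*For $\alpha\le s$, condition (6) holds whenever $\alpha\ge L+\bar\delta$ and $s\ge H+\bar\delta$. In particular, mandatory service is guaranteed if*
$$U+L+\bar\delta\le1\qquad\text{and}\qquad M+H+\bar\delta\le1 .$$

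**Proof.** The second inequality of (6) and $s\ge\alpha$ give $H\le s$. So only intervals $[t^*,d]$ need checking. Here $S=\emptyset$, and the outstanding work due by $d$ is at most
$$RW+(R-1)\sum_{J\in\mathcal W}l_Jp_J .$$

Let $a$ be the release time of the job in $\mathcal W$ whose open head started first, or $a=t^*$ if there is none. Put $D=d-a$ and $y=\alpha(t^*-a)/D$. Lemma 3 gives $W\le(L-y)D$, so $0\le y\le L$.

The work $\sum l_Jp_J$ was done in $[a,t^*]$, so it is at most $yD$. By Lemma 1 it is also at most $\bar lD$. Since $d-t^*=(1-y/\alpha)D$, it suffices that
$$R(L-y)+(R-1)\min\{y,\bar l\}\le s(1-y/\alpha)\qquad(0\le y\le L). \tag{7}$$
Both sides are affine between the points $0$, $\bar l$ and $L$. At $y=0$, (7) says $H\le s$. At $y=\bar l$ and $y=L$, it gives the two inequalities of (6).

Now suppose $\alpha\ge L+\bar\delta$ and $s\ge H+\bar\delta$. The left side of (7) is at most $R(L-y)+\bar\delta$. This affine function is at most the right side at $y=0$ and at $y=L$, hence throughout. So (7) holds, and with it (6). For the last claim, take $s=1-M$. ∎

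## 6 Service Levels for Unequal Budget Ratios

Condition (4) involves the largest ratio $\rho$, which is wasteful when the ratios differ widely. For light tasks it can be replaced by the average ratio. The method is to spread the virtual deadlines over the whole range $(0,xT_i)$.

### 6.1 Staggered virtual deadlines

**Theorem 3.** *There is an absolute constant $c$ with the following property. Suppose that $H\le1$, $u\le1/2$ and $1/2\le x\le1$, and put $\eta=c\,u\log_2^2(1/u)$. Then there is an online scheduler that is correct whenever, for all $k\ge0$,*
$$u_{LO}^k+\frac Lx+\eta+\min\Big\{\frac{\Phi(S_k)}{1-x},\ \frac{\Phi(\gamma_{HI})}{x}+\eta\Big\}\le1 . \tag{8}$$
*For $x=1$, the first entry of the minimum is read as $0$ if $k=0$ and as $\infty$ otherwise.*

For $0<y<1$ and $\lambda>0$, let $N_i(\lambda,y)$ be the number of integers $m\ge0$ with $(m+xy)T_i\le\lambda$. It bounds the number of windows of length $xyT_i$, starting at least $T_i$ apart, that fit in an interval of length $\lambda$. With $\zeta_i=\min\{1,\operatorname{frac}(\lambda/T_i)/x\}$, we have
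$$N_i(\lambda,y)=\lfloor\lambda/T_i\rfloor+\mathbf 1[y\le\zeta_i].$$
Its average over $y$ is $\bar N_i(\lambda)=\lfloor\lambda/T_i\rfloor+\zeta_i$, which satisfies
$$\bar N_i(\lambda)+\frac{1-x}{x}\lfloor\lambda/T_i\rfloor\le\frac{\lambda}{xT_i}. \tag{9}$$

The next lemma, proved in Appendix A, says that one fixed $y_i$ per task does almost as well as the average.

**Lemma 4.** *Under the hypotheses of Theorem 3, let $0\le a_i,b_i\le h_i$. There are $y_i\in(0,1)$ such that, for all $\lambda>0$,*
$$\sum_ia_iT_i\big(N_i(\lambda,y_i)-\bar N_i(\lambda)\big)\le\eta\lambda,\qquad \sum_ib_iT_i\big(N_i(\lambda,1-y_i)-\bar N_i(\lambda)\big)\le\eta\lambda .$$

**Proof of Theorem 3.** Apply Lemma 4 with $a_i=l_i$ and $b_i=\varphi_i$. Serve LO jobs and divide HI jobs as in Section 4, with the shares fixed at $l_i/x$. Give each head the priority deadline $r+xy_iT_i$. Run the base server at rate $L/x+\eta$, without the guard rule.

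As in Lemma 2, a missed priority deadline $v$ would yield an interval $[t_0,v]$ in which the urgent items of jobs released from $t_0$ on exceed the server's capacity. With $\lambda=v-t_0$, Lemma 4 and (9) bound this work by
$$\sum_il_iT_i\Big(N_i(\lambda,y_i)+\frac{1-x}x\lfloor\lambda/T_i\rfloor\Big)\le\Big(\frac Lx+\eta\Big)\lambda .$$
So every head and body meets its priority deadline.

While the first entry of the minimum in (8) is the smaller, serve the tails at their private rates. A tail served in this way finishes by
$$r'=r+T_i-x(1-y_i)T_i .$$

From the first switch $t^*$ at which that entry is no longer smaller, use one EDF server of rate $\Phi(\gamma_{HI})/x+\eta$ for all tails. Release each unfinished or future tail to this server at its time $r'$, with its real deadline. For such a tail $r'\ge t^*$, and its head has finished by $r'$.

The demand on this server in an interval of length $\lambda$ is at most $\sum_i\varphi_iT_iN_i(\lambda,1-y_i)$. By Lemma 4 and (9), this is within its capacity. Finally, (8) ensures that all rates sum to at most $1$. ∎

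### 6.2 A nearly exact feasibility condition

**Theorem 4.** *Let $\xi=\sqrt{2u}$ or, if $u\le1/2$, let $\xi=2c\,u\log_2^2(1/u)$. An online scheduler guarantees mandatory service if*
$$U+L+\xi\le1\qquad\text{and}\qquad M+H+\xi\le1 . \tag{10}$$
*Moreover, every task set that satisfies (1) can be scheduled online, with mandatory service, at speed $1+\xi$.*

**Proof.** Both claims follow if, assuming only $H\le1$, the HI tasks can be served at rate $L+\xi$ before the first overrun and $H+\xi$ afterwards. For the second value of $\xi$, the scheduler of Theorem 3 with $x=1$ does this.

For the first value, let $G=\lceil\sqrt{2/u}\,\rceil$. Enlarge each $l_i$ until $l_i/h_i$ is the next multiple $g/G$ of $1/G$. This raises $L$ by at most $1/G$. Group the tasks by $g$, and let $L_g$ and $H_g$ be the new utilizations of group $g$.

For $g<G$, the group has a common ratio and $\bar\delta_g\le u(1-g/G)$. Apply Theorem 2 to it separately, with the rates $L_g+\bar\delta_g$ and $H_g+\bar\delta_g$. Run group $G$ under plain EDF at rate $L_G=H_G$.

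No group raises its rate before the first overrun. The excess over $L$ before that overrun, and over $H$ afterwards, is at most
$$\frac1G+\frac{(G-1)u}{2}\le\sqrt{2u}. \qquad ∎$$

The constant $c$ from Appendix A is about $10^7$, so the second bound is of asymptotic interest only. The first gives a speedup factor below $4/3$ for all $u<1/18$.

## 7 Evaluation

Our evaluation is analytical. Throughout this section there are $n$ HI tasks with the same utilizations $l$ and $h$. We put $\delta=h-l$ and $\Delta=\alpha-L$.

### 7.1 Comparison with all online schedulers

**Theorem 5.** *Let $1\le m\le n$ and $\alpha\le s\le1$. Suppose that, for every choice of periods, some correct deterministic online scheduler keeps $u_{LO}^k\ge1-s$ for all $k\le m$. Then*
$$\frac{(n-m+1)l}{\alpha}+\frac{mh-l}{s}\le1 . \tag{11}$$
*Consequently, for identical HI utilizations, mandatory service can be guaranteed for all periods if and only if (6) holds with $s=1-M$.*

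**Proof.** Give the HI tasks period $1$, and release one job of each at time $0$. Give the LO tasks period $1/N$ for an integer $N$, and release their jobs periodically from time $0$, each needing its full budget.

Let the first $n-m$ HI jobs that receive $l$ units complete at that point, breaking ties arbitrarily. Let the other $m$ need $h$ units.

Let $t$ be the time of the first overrun and $w$ the HI work done by then. Then $w\ge(n-m+1)l$. The LO jobs due before $t$ receive full service, so
$$w\le\alpha t+1/N .$$
In each LO period within $[t,1]$, the LO jobs receive at least the fraction $1-s$ of the processor, so
$$L+m\delta-w\le s(1-t)+1/N .$$
Hence $w/\alpha+(L+m\delta-w)/s\le1+2/(\alpha N)$. The left side is nondecreasing in $w$. Substituting $w=(n-m+1)l$ and letting $N\to\infty$ gives (11).

The cases $m=1$ and $m=n$ are the two inequalities of (6). Their sufficiency is Theorem 2. ∎

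Theorem 5 has two further consequences.

**The margin in (10) cannot be below $u/4$.** Take $n=1$ and $h=2l=u\le1/2$. Let $0<\xi<u/4$, and choose $U$ and $M$ to give equality in (10). Then $s=H+\xi\le2\alpha$. Inequality (11) would force $\xi\ge\alpha\delta/s\ge u/4$.

**Corollary 1 is within a factor $3$ at every level.** Let $x=L/\alpha$ and suppose $\varphi=h-l/x>0$. After $m$ switches, the rule asks for the HI rate
$$\alpha+\frac{m'\varphi}{1-x},\qquad m'=\min\{m,\lceil\Delta/l\rceil\}.$$
Let $s$ be as in Theorem 5. Applying (11) with $m'$, and using $(m'-1)l\le\Delta$, gives
$$s\ge\frac{\alpha(m'h-l)}{\Delta+(m'-1)l}\ge\frac{\alpha m'\delta}{2\Delta}\ge\frac{m'\varphi}{2(1-x)} .$$
So the rule asks for at most $3s$.

The test of [1] has no such bound. For $h=2l$ and $\Delta=l$, it asks for the rate $n\alpha$ after $n$ switches, whereas Corollary 1 asks for less than $2\alpha$.

### 7.2 Comparison with earlier tests

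Put $s=1-M$. For identical tasks, the feasibility tests of [1], [3] and [4] require
$$\frac L\alpha+\frac{n\delta}{s}\le1 . \tag{12}$$
So does dual-rate fluid scheduling [5]. Its rates satisfy $l/\theta_i+\delta/\theta_i'\le1$, $\sum\theta_i\le\alpha$ and $\sum\theta_i'\le s$, and (12) follows by convexity.

The first inequality of (6) has $\delta$ in place of $n\delta$. For $U=2/3$, $L=1/3$, $H=1$ and $M=0$, condition (12) needs speed $4/3$ for every $n$. Theorem 2 needs speed at most $1+2/(3n)$.

The gap comes from the algorithms themselves. Release all HI jobs at time $0$ with period $1$.

- Under EDF-VD with a common factor $x\ge L/\alpha$, LO jobs with period just below $x$ run first. If every HI job overruns, correctness requires $UL/\alpha+H\le1$, whatever is done after the first switch.
- Suppose each HI task has a constant rate before the first overrun, as in [5], [6], [7]. At least half of these rates are at most $l+2\Delta/n$. If exactly those tasks overrun, the first switch occurs no earlier than $L/(L+2\Delta)$. Hence $(H-L)/2\le2\Delta/L$.

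In both cases the required margin stays bounded away from zero as $n$ grows with $U$, $L$ and $H$ fixed.

## 8 Conclusion and Future Work

In the FMC model, the degradation of low-criticality service can stop at an explicit level. With a common budget ratio, a margin of one task's overrun suffices, and for identical utilizations the feasibility test is exact. For arbitrary ratios, the margin needed in the worst case lies between $u/4$ and $O(u\log^2(1/u))$.

We have not settled whether the logarithmic factors are necessary, nor characterized all achievable service sequences. We also give no bound on context switches beyond finiteness, and the overhead of an implementation remains to be measured.

## Appendix A: Choosing the virtual deadlines

Put $\Lambda=\log_2(1/u)\ge1$, and recall that $h_i\le u$ and $\sum h_i\le1$. The *rise* of a nonnegative function on a finite ordered set is the sum of its upward steps, starting from $0$.

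**Lemma 5.** *For each HI task, let $F_i$ be a random nonnegative function on a common finite ordered set. Suppose that $F_i$ has finitely many outcomes, each of rise at most $Bh_i$. Then outcomes $f_i$ can be chosen so that, at every point,*
$$\Big|\sum_if_i-\sum_i\mathbb EF_i\Big|\le48Bu\Lambda .$$

**Proof.** Write each outcome as $f^+-f^-$, where $f^+$ and $f^-$ accumulate its upward and downward steps. Both are nondecreasing and lie in $[0,Bh_i]$. Put $V=2Bu$.

We change the distributions in rounds. Let $I$ be the set of tasks whose outcome is not yet fixed, and maintain $\sum_{i\in I}h_i\le\nu u$, starting with $\nu=1/u$.

Suppose $\nu\ge16$, and let $P^\pm=\sum_{i\in I}\mathbb EF_i^\pm$. The function $P^++P^-$ is nondecreasing with values in $[0,\nu V]$. Cut the domain into at most $\nu/16+1$ consecutive blocks, on each of which it varies by at most $16V$.

Consider all distributions that preserve $P^+$ and $P^-$ at both ends of every block. They form a nonempty polytope, defined by nonnegativity, $|I|$ normalizations and at most $4(\nu/16+1)\le\nu/2$ further equations. Move to a vertex. It has at most $|I|+\nu/2$ positive coordinates, so at most $\nu/2$ tasks remain unfixed, and we may halve $\nu$.

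By monotonicity, the old and new values of $P^+$ lie between its values at the ends of the block, and likewise for $P^-$. So $P^+-P^-$ changes by at most $16V$ at every point.

After at most $\Lambda$ rounds, $\nu<16$. Fixing the remaining outcomes arbitrarily changes the sum by at most $16Bu=8V$. The total change is at most $16V\Lambda+8V\le48Bu\Lambda$. ∎

**Proof of Lemma 4.** We treat the first inequality. The construction is symmetric under exchanging $(a_i,y_i)$ with $(b_i,1-y_i)$, so the second follows in the same way. Put
$$B=74\Lambda,\qquad \kappa=48Bu\Lambda,\qquad \theta=8\kappa/\Lambda .$$

*Step 1: classes.* Replace $a_i$ by $\max\{a_i,uh_i\}$, and do the same for $b_i$. Since $T_i\bar N_i(\lambda)\le2\lambda$, this costs at most $2u\lambda$ in the final bound.

Let $w_i=\max\{a_i,b_i\}$. Classify the tasks by the integers $(j,p,q)$ for which
$$2^j\le T_i<2^{j+1},\qquad 2^{-p-1}<a_i/w_i\le2^{-p},\qquad 2^{-q-1}<b_i/w_i\le2^{-q}.$$
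We have $0\le p,q\le\Lambda$, and one of them is $0$. So each $j$ has at most $3\Lambda$ classes.

For a given $\lambda$, call a class *long* if $\lambda<2^j/8$, *short* if $\lambda>2^j/u$, and *medium* otherwise.

*Step 2: random offsets.* For a class $C$, put $w_C=\sum_{i\in C}w_i$ and $n=n_C=\max\{4,\lfloor w_C/\theta\rfloor\}$. Then $w_C/n\le2\theta$, and $w_C/n\ge\theta$ if $n>4$.

For $i\in C$, let $Y_i$ be uniform on $\{2/n,\dots,(n-2)/n\}$. Then $1-Y_i$ has the same distribution. For $\zeta\ge1/n$ we have $\Pr[Y_i\le\zeta]-\zeta\le(3\zeta-1)/(n-3)$. It follows that
$$\Pr[Y_i\le\zeta]-\zeta\le\begin{cases}2/n,&0\le\zeta\le1,\\[2pt]-1/(4n),&1/n\le\zeta\le1/4.\end{cases} \tag{13}$$
The first bound is immediate when $\zeta<1/n$ or $\zeta>1-2/n$.

*Step 3: rounding.* Each $N_i$ is a right-continuous step function of $\lambda$, and each $\bar N_i$ is nondecreasing. So it suffices to check the points at which some $N_i$ can jump. Beyond $\max_iT_i/u$ all classes are short, and Step 4 needs no rounding there. Let $\Omega$ be the finite set of the remaining points.

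We apply Lemma 5 to a concatenation of segments.

- One segment is a copy of $\Omega$. On it, $F_i(\lambda)=a_iT_iN_i(\lambda,Y_i)/\lambda$ if the class of $i$ is medium, and $F_i(\lambda)=0$ otherwise.
- Each class $C$ has a segment consisting of the points of $\Omega$ at which $C$ is long. On it, $F_i(\lambda)=\Lambda2^{p-j}a_iT_iN_i(\lambda,Y_i)$ for $i\in C$, and $F_i(\lambda)=0$ otherwise.
- The same segments occur again with $b_i$, $q$ and $1-Y_i$.

In the medium range, $T_i/\lambda\le16$. So on the first segment, $F_i$ enters that range with a value at most $17a_i$. It then increases only at the points $(m+xY_i)T_i$. The increase is at most $16a_i$ for $m=0$, and at most $a_i/m$ for $1\le m\le1/u$. Its rise is therefore at most $(34+\Lambda)a_i\le35\Lambda h_i$.

On the segment of its own class, $F_i$ is nondecreasing and at most $2\Lambda h_i$. The total rise is thus at most $Bh_i$. Lemma 5 gives values $y_i$ with error at most $\kappa$ at every point.

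*Step 4: summing.* Fix $\lambda$. We bound the contribution of each kind of class to $\sum_ia_iT_i(N_i-\bar N_i)$.

Short classes contribute at most $2u\lambda$, because $N_i-\bar N_i\le1$ and $T_i\le2u\lambda$.

By (13), a medium class contributes at most $(2/n)2^{j+1}w_C\le2^{j+3}\theta$ in expectation. Summing over classes with $2^j\le8\lambda$ gives at most $384\Lambda\theta\lambda=3072\kappa\lambda$. Rounding adds at most $\kappa\lambda$.

In a long class, the numbers $\zeta_i=\lambda/(xT_i)$ are below $1/4$ and within a factor $2$ of one another. If all are below $2/n$, then every $N_i$ is $0$, and the contribution is nonpositive. Otherwise $n>4$ and all $\zeta_i\ge1/n$. By (13), the expected contribution is then at most
$$-\frac1{4n}\,2^{j-p-1}w_C\le-2^{j-p}\,\frac\theta8=-2^{j-p}\,\frac\kappa\Lambda .$$
Rounding adds at most $2^{j-p}\kappa/\Lambda$, so the contribution is again nonpositive.

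Including the cost from Step 1, the total is at most $(3073\kappa+4u)\lambda$. Since $\kappa=3552\,u\Lambda^2$, the lemma holds with $c=1.1\times10^7$. ∎

## Appendix B: Removing processor sharing

Suppose that all release times and periods are multiples of a tick. Each scheduler above can then be realized by running one job at a time.

Cut time into slices. At the start of a slice, consider the pending HI jobs whose optimistic budget is still monitored and not yet exhausted. For each, divide its remaining optimistic budget by the rate of its server. End the slice after the least of these times or at the next tick, whichever comes first.

In the shared schedule, no job release, real deadline or mode switch falls strictly inside a slice. So the servers have constant rates and act independently during it. Execute their work for the slice one server after another, and process any switch at the end of the slice. The state at every slice boundary is then that of the shared schedule. All real deadlines are slice boundaries, so all guarantees carry over.

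In a bounded interval, the servers change jobs finitely often. Between two such changes, the remaining budgets of waiting jobs are constant. A slice in this range therefore ends at a tick, exhausts a budget, or has a length bounded below by a positive constant. Hence the number of preemptions in any bounded interval is finite.
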